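# A Short Proof of the Hardness of Minimizing the Value at Risk in Shortest Path Problems with Scenarios

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper concerns the shortest path problem in which the arc costs are given by a list of scenarios, which is part of the input, and the scenario probabilities lie in given intervals. Kasperski and Zieliński showed that, for each fixed α ∈ (0, 1), minimizing the worst-case value at risk is strongly NP-hard and not at all approximable unless P=NP, even for the uniform distribution. A simpler proof of this theorem is given. It starts from the vertex cover problem and consists of one construction and one count, with no case analysis and no divisibility assumption. The reduction is many-one for rational α and becomes a Turing reduction for arbitrary real α. The same proof applies to the lower α-mean. The analysis of the approximation algorithm of the same authors for the expected cost is also shortened.**

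## I. Introduction

In many discrete optimization problems a solution must be chosen before the costs are known. One way to describe this situation is to list the possible cost vectors, called *scenarios*. Kasperski and Zieliński [1] studied a model in which the probability of each scenario is only known to lie in an interval, and a solution is evaluated under the least favorable distribution. For the *expected cost* they obtained an approximation algorithm, provided that the deterministic problem is polynomially solvable. For the *value at risk* they proved that the shortest path problem admits no approximation guarantee at any fixed level $\alpha\in(0,1)$, unless P=NP [1, Theorem 4]. This theorem is the main negative result of [1], and it is our main subject.

The earlier proofs of such results start from minimum satisfiability. The median, which corresponds to $\alpha=1/2$, was treated in [2] by a reduction from MIN 3-SAT, and a later result for scheduling problems [3] starts from the same problem. The proof in [1] uses MIN-2SAT. In each of these proofs the clauses become scenarios, and two cases are distinguished, according to whether the required fraction of unsatisfied clauses lies above or below $\alpha$. In [1], the first case needs a preliminary modification of the formula to make a quotient by $\alpha$ an integer, which presupposes that $\alpha$ is rational. The second case needs two-sided estimates of a rounded number of scenarios. The yes-instances and the no-instances are then checked separately in each case.

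In this paper we avoid these steps by fixing the number of scenarios first, with room to spare. Each arc is charged in a single scenario, called its *label*. The value at risk of a path is then zero exactly when the path has few enough labels. Any unused allowance is consumed by arcs that every path must traverse. The only external result needed is the NP-completeness of VERTEX COVER [4].

The ingredients have precedents. Encoding a covering problem by parallel labeled arcs is a standard device for minimum label problems (see, e.g., [5], [6]). The close relation between minimum satisfiability and vertex cover is known from [7], and shifting a quantile by trivial scenarios appears in [1], [2]. Our contribution is to combine these ideas into a single argument that is valid for every $\alpha\in(0,1)$.

Section II contains the definitions. Section III gives a condensed analysis of the algorithm for the expected cost. The main proof is in Section IV, which does not depend on Section III. Section V carries it over to the lower α-mean.

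## II. Preliminaries

We follow the model of [1] and write $[K]=\{1,\dots,K\}$. A problem $\mathcal P$ has a finite element set $E$ and a family $\Phi\subseteq 2^E$ of feasible solutions. In SHORTEST PATH, these are the arcs and the $s$–$t$ paths of a digraph. The input lists scenarios $S_1,\dots,S_K$, which need not be distinct. Under $S_j$, element $e$ costs $c_{ej}\ge 0$ and solution $X$ costs $f(X,S_j)=\sum_{e\in X}c_{ej}$. Given bounds $0\le l_j\le u_j\le 1$, the admissible distributions form the set

$$\mathbb P=\Big\{\boldsymbol p:\ \sum_{j\in[K]}p_j=1,\ \ l_j\le p_j\le u_j \text{ for } j\in[K]\Big\},$$

which is assumed to be nonempty. Let $\mathrm F(X,\boldsymbol p)$ be the cost of $X$ under a scenario drawn according to $\boldsymbol p$. For $\alpha\in(0,1]$, the *value at risk* and the *lower α-mean* of $\mathrm F=\mathrm F(X,\boldsymbol p)$ are

$$\mathbf{VaR}_\alpha[\mathrm F]=\min\{y:\Pr[\mathrm F\le y]\ge\alpha\},\qquad
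\underline{\mathbf{CVaR}}_\alpha[\mathrm F]=\frac1\alpha\int_0^\alpha\mathbf{VaR}_\beta[\mathrm F]\,\mathrm d\beta .$$

Since $\mathrm F\ge0$, the first definition gives

$$\mathbf{VaR}_\alpha[\mathrm F]=0\iff\Pr[\mathrm F>0]\le1-\alpha. \tag{1}$$

In MIN-EXP $\mathcal P$, MIN-VAR $\mathcal P$ and MIN-$\underline{\text{CVAR}}$ $\mathcal P$ we seek $X\in\Phi$ minimizing the maximum, over $\boldsymbol p\in\mathbb P$, of the expectation, the value at risk and the lower α-mean of $\mathrm F(X,\boldsymbol p)$, respectively.

A problem is *not at all approximable* if no polynomial time algorithm has a finite approximation ratio, even one depending on the instance. Note that an algorithm with a finite ratio must return a solution of value 0 whenever one exists. As usual for optimization problems, NP-hardness refers to polynomial time Turing reductions [8].

## III. The Expected Cost Criterion

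Write $L=\sum_j l_j$ and $U=\sum_j u_j$, so that $L\le1\le U$. The algorithm of [1] assigns to each element the cost $\hat c_e=\max_{\boldsymbol p\in\mathbb P}\sum_jp_jc_{ej}$ and returns a solution $\hat X$ minimizing $\hat c(X)=\sum_{e\in X}\hat c_e$. The proof below uses the same comparison distribution as [1]. Only the auxiliary linear program is removed.

*Theorem 1 ([1, Theorem 1]):* Let $L<1$ and $\rho=\frac{U-L}{1-L}$. Then every $X\in\Phi$ satisfies

$$\max_{\boldsymbol p\in\mathbb P}\mathbf E[\mathrm F(\hat X,\boldsymbol p)]\le\rho\max_{\boldsymbol p\in\mathbb P}\mathbf E[\mathrm F(X,\boldsymbol p)].$$

*Proof:* Put $q_j=l_j+(u_j-l_j)/\rho$. Since $\rho\ge1$ and $\sum_jq_j=1$, we have $\boldsymbol q\in\mathbb P$ and $\rho q_j=u_j+(\rho-1)l_j\ge u_j$. Hence, for each $\boldsymbol p\in\mathbb P$,

$$\mathbf E[\mathrm F(\hat X,\boldsymbol p)]\le\hat c(\hat X)\le\hat c(X)\le\sum_{j\in[K]}u_jf(X,S_j)\le\rho\,\mathbf E[\mathrm F(X,\boldsymbol q)].\qquad\blacksquare$$

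The consequences drawn in [1] follow in the same way as there. The costs $\hat c_e$ can be computed in polynomial time, so MIN-EXP $\mathcal P$ is approximable within $\rho$ if $\mathcal P$ is polynomially solvable. Lowering each $u_j$ to $\min\{u_j,\,l_j+1-L\}$ does not change $\mathbb P$ and ensures $\rho\le K$. If $\mathcal P$ is only approximable within $\lambda$, the second inequality in the chain loses a factor $\lambda$. In the excluded case $L=1$, the set $\mathbb P$ is a single point and the problem reduces to $\mathcal P$ with the expected element costs.

## IV. The Value at Risk Criterion

We now prove the main theorem. An instance of VERTEX COVER is a graph $H$ with vertex set $[n]$ and $m\ge1$ edges, together with an integer $k\in[n]$. The question is whether some set of at most $k$ vertices meets all the edges. This problem is NP-complete [4].

*Theorem 2 ([1, Theorem 4]):* Let $\alpha\in(0,1)$ be a fixed real number. Then MIN-VAR SHORTEST PATH is strongly NP-hard, and it is not at all approximable unless P=NP. Both claims hold even if the uniform distribution is the only member of $\mathbb P$, the graph is series-parallel, and all costs are 0 or 1.

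*Proof:* Fix an integer constant $\gamma\ge\max\{1/\alpha,\,1/(1-\alpha)\}$. Given $(H,k)$, take $K=\gamma n$ scenarios with $l_j=u_j=1/K$, and let $\boldsymbol p$ be the uniform distribution. By the choice of $\gamma$,

$$n\le(1-\alpha)K\le K-n. \tag{2}$$

For $d\in\{0,\dots,K-n\}$, let $G_d$ consist of the following $m+d$ blocks, joined in series from $s$ to $t$:

- for each edge $\{a,b\}$ of $H$, two parallel arcs labeled $a$ and $b$;
- $d$ single arcs labeled $n+1,\dots,n+d$.

Under scenario $S_j$, the arcs labeled $j$ cost 1 and all other arcs cost 0.

An $s$–$t$ path $X$ chooses one endpoint of each edge of $H$. The chosen vertices form a vertex cover $W(X)$, and every vertex cover contains $W(X)$ for some path $X$. The cost of $X$ is positive under exactly $|W(X)|+d$ scenarios, one for each distinct label on $X$. So (1) yields

$$\mathbf{VaR}_\alpha[\mathrm F(X,\boldsymbol p)]=0\iff|W(X)|+d\le(1-\alpha)K. \tag{3}$$

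Let $d^*=\lfloor(1-\alpha)K\rfloor-k$, which lies in $\{0,\dots,K-n\}$ by (2). For $d=d^*$, the right-hand side of (3) says that $|W(X)|\le k$. Thus the optimal value in $G_{d^*}$ is 0 if and only if $H$ has a vertex cover of size at most $k$.

It is not even necessary to compute $d^*$. Given an exact or approximation algorithm, run it on every $G_d$, and answer yes if some returned path satisfies $|W(X)|\le k$. A positive answer is always correct. If a cover of size at most $k$ exists, the run on $G_{d^*}$ returns a path of value 0, so the answer is yes. There are at most $\gamma n$ runs, on instances of polynomial size whose only numbers are $0$, $1$ and $1/K$. Both claims follow. ∎

When $\alpha$ is rational, $d^*$ is computable in polynomial time, and $(H,k)\mapsto G_{d^*}$ is a many-one reduction. In this case, deciding whether the optimal value is 0 is strongly NP-complete. Parallel arcs can be avoided by subdividing every arc and giving its second half cost 0 under all scenarios.

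As an illustration, let $H$ have the edges $\{1,2\}$ and $\{2,3\}$, and let $k=1$, $\alpha=1/2$ and $\gamma=2$. Then $K=6$, $d^*=2$, and the blocks carry the labels $\{1,2\},\{2,3\},\{4\},\{5\}$. The path with labels $2,2,4,5$ has scenario costs $(0,2,0,1,1,0)$ and value at risk 0. Each of the other three paths has four distinct labels and value at risk 1.

The proof uses only that feasible solutions correspond to choices of one labeled element from each block. Hence its conclusions also hold for the two further problems mentioned in [1]. For MINIMUM S-T CUT, turn the blocks into internally disjoint directed $s$–$t$ paths, each with two labeled arcs or one. Every cut contains exactly one arc of each path. For MINIMUM ASSIGNMENT, take a disjoint union of a single labeled edge for each one-arc block and a 4-cycle for each two-arc block. Two adjacent edges of the cycle carry the labels, and the other two always cost 0.

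## V. The Lower α-Mean Criterion

The same instances settle the lower α-mean, because this criterion vanishes exactly when the value at risk does.

*Theorem 3 ([1, Theorem 6]):* For each fixed real $\alpha\in(0,1)$, Theorem 2 remains true for MIN-$\underline{\text{CVAR}}$ SHORTEST PATH.

*Proof:* Let $z=\Pr[\mathrm F=0]$. By (1), $\mathbf{VaR}_\beta[\mathrm F]$ is zero for $0<\beta\le z$ and positive for $\beta>z$. Its integral over $(0,\alpha]$ is therefore zero if and only if $\alpha\le z$, that is, if and only if $\mathbf{VaR}_\alpha[\mathrm F]=0$. So (3) holds with $\underline{\mathbf{CVaR}}_\alpha$ in place of $\mathbf{VaR}_\alpha$, and the rest of the proof is unchanged. ∎

## VI. Conclusion

We have derived the hardness theorems of [1] for the value at risk and the lower α-mean directly from VERTEX COVER. Once the number of scenarios is fixed in advance, the level $\alpha$ affects only the number of compulsory arcs, and the argument reduces to the count in (3). The number of scenarios grows with the input, here as in [1], so the proof says nothing about instances with constant $K$.
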